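# How Much of a Forest Must a Sampler Read? Tight Bounds for Tree Fragments with Bounded Weights

Claude

*Autonomous unpublished manuscript*

*We determine how many rule weights must be evaluated to sample a derivation from a forest, when rules are tree fragments and each weight is known in advance up to a constant factor. The forest of binary bracketings of $n$ words has $\Theta(n^{r+2})$ fragments with at most $r$ hyperedges. For fixed $r$ and arbitrary weights in a fixed interval $[1,C]$, we sample with small total variation error after $\tilde O(n^{3-2/(r+2)})$ evaluations. This is optimal up to logarithmic factors when $C$ is a sufficiently large constant. For ordinary CYK rules, the answer is $n^{7/3}$. A second sampler for the same model runs in truly subcubic time for every fixed $r$. For general phrase decomposition forests, with weights within a sufficiently large constant factor of an arbitrary known base, the worst-case exponent for evaluations is $7/3$ when $r=1$, $3-1/r$ when $r\ge2$, and $3$ when fragment size is unlimited.*

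## 1. Introduction

The standard way to draw a tree from a weighted forest begins with the inside algorithm, which evaluates every rule (Chappelier and Rajman 2000; Johnson, Griffiths, and Goldwater 2007). When rules are tree fragments, they far outnumber the hyperedges of the forest. Cohn and Blunsom (2010) avoid listing them for priors that factor over hyperedges. Chung et al. (2014) allow general weights, and give a Markov chain that looks only at the current tree and its immediate alternatives. They prove convergence, but do not bound the work needed to reach it. This leaves a basic question: How much of the forest does a correct sampler have to examine?

Some assumption is necessary, because one enormous weight could be hidden anywhere. We assume that every weight is known up to a constant factor $C$. The weights are otherwise unrelated, and may depend on all the positions that a rule touches. The weight of a whole tree can then still be uncertain by an exponential factor, so rejection sampling does not solve the problem. Finding the *best* derivation still requires a constant fraction of all weights, as one sees by hiding a rule of weight 2 among rules of weight 1.

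Sampling is polynomially cheaper, as Table 1 shows. For every fixed bound on fragment size, the number of weights needed is asymptotically smaller even than the number of minimal hyperedges in the full bracketing forest.

**Table 1**
Results for constant error, omitting logarithmic factors. The query columns give matching worst-case upper and lower bounds for a sufficiently large constant $C$. The last column is an upper bound. "Bounded" means weights in $[1,C]$ on the forest of all bracketings.

| Hyperedges per rule | Rules | Queries, bounded | Queries, arbitrary base | Time, bounded |
|---|---|---|---|---|
| $1$ | $n^3$ | $n^{7/3}$ | $n^{7/3}$ | $n^{2.81}$ |
| at most $r$, fixed $r\ge2$ | $n^{r+2}$ | $n^{3-2/(r+2)}$ | $n^{3-1/r}$ | $n^{3-5/(21r+5)}$ |
| unlimited | $2^{\Theta(n)}$ | – | $n^3$ | – |

Randomized pruning (Bouchard-Côté, Petrov, and Klein 2009) and slice sampling (Blunsom and Cohn 2010) also skip parts of a forest, with guarantees that hold in the limit. The closest method to ours is that of Fu, Cunningham, and Lapata (2022), who add the largest terms of a dynamic program exactly and estimate the others by importance sampling. We use the same division. Their inside algorithm subsamples nonterminal labels and retains every split point. Meel and de Colnet (2026) and Vatsa and Eiers (2026) reuse samples bottom–up to count the words of a grammar, but process every hyperedge. Subcubic parsers based on matrix products (Valiant 1975; Benedí and Sánchez 2007; Bringmann et al. 2016) need weights that factor over pairs of positions. To our knowledge, no subcubic bound was known for sampling with general bounded weights, even for $r=1$.

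Section 2 defines the model. Section 3 develops the sampler that makes few queries, and Section 4 proves the matching lower bounds. Section 5 gives the sampler with subcubic running time. All results concern one forest with fixed rule weights, the distribution in Equation (10) of Chung et al. (2014).

## 2. Forests with Hidden Weights

To see where savings can come from, consider ordinary binary splits. A tree has at most $n/D$ splits in which both parts are longer than $D$. We can therefore evaluate the splits within distance $D$ of the ends of each span, and sample about $n/D$ of the others. This suggests $n^{5/2}$ evaluations. However, sampling noise at a node matters only to the extent that *two independent* trees both use it. Making such meetings rare lowers the exponent to $7/3$.

A **forest** has a finite set of nodes $v$, with **sizes** $|v|\in\{1,\dots,n\}$, and a root of size $n$. Each node has a non-empty finite set $E(v)$ of **rules**. A rule $e\in E(v)$ has a **tail** $T(e)$, a set of smaller nodes whose sizes sum to at most $|v|$. A **derivation** of $v$ consists of a rule at $v$ and a derivation of each tail node. It contains fewer than $2n$ rules, and its weight $w(\tau)$ is the product of their weights. The inside weights satisfy

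$$Z(v)=\sum_{e\in E(v)}w(e)\prod_{t\in T(e)}Z(t).$$

We write $Z$ for the value at the root. A sampler has **error** $\varepsilon$ if its output is within total variation distance $\varepsilon$ of $P(\tau)=w(\tau)/Z$.

The sampler knows the forest and a positive **base** $q$ with

$$q(e)\le w(e)\le C\,q(e).$$

A **query** reveals one weight $w(e)$.

We need the following properties of the phrase decomposition forests of Chung et al. (2014, Section 3 and Lemma 2), with unaligned words removed. Nodes are distinct source spans. The tail of a hyperedge consists of disjoint proper subspans. A node with more than one hyperedge has only binary splits. We take the size of a node to be its length.

For such a forest $F$, let $F^{(r)}$ have as its rules the tree fragments of $F$ with between 1 and $r$ hyperedges. The tail of a fragment is its frontier. Bottom nodes have a single empty rule of weight 1, which is not counted as a hyperedge. An *arbitrary base* may also delete rules, in which case nodes left without derivations are discarded.

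A monotone alignment gives the largest forest, $B_n$. It contains every span $[i,j]$ with $0\le i<j\le n$, and every binary split. By **bounded weights** we mean $B_n^{(r)}$ with $q\equiv1$. The at most $2^{r+1}$ lexicalized variants of a fragment of $B_n$ can be summed into one weight, which changes only constants.

Hidden constants may depend on $C$ and on a fixed $r$, and $\tilde O$ hides powers of $\log(n/\varepsilon)$. We write $a\asymp b$ for $a=\Theta(b)$. Two positive numbers are **$\gamma$-close** if their natural logarithms differ by at most $\gamma$.

## 3. Sampling with Few Queries

We divide the nodes into **strata** with sizes in $(\ell,2\ell]$, for $\ell=\frac12,1,2,4,\dots$. A rule has at most one tail node in the stratum of its head. Once the lower strata have been estimated, the problem within a stratum therefore concerns paths rather than trees.

### 3.1 Estimating Path Weights

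A **path problem** has a set $U$ of nodes with sizes in $(\ell,2\ell]$, and a sink $\bot$ of size 0. Every node has outgoing edges, and an edge $e$ leads to a smaller node $y(e)\in U\cup\{\bot\}$. The edge has a known value $b(e)>0$ and a weight $a(e)\in[b(e),Cb(e)]$ that costs one query. We want to estimate

$$A(x)=\sum_{e\text{ from }x}a(e)A(y(e)),\qquad A(\bot)=1.$$

The probabilities $p(e)=a(e)A(y(e))/A(x)$ define a random walk. The **drop** of an edge from $x$ is $|x|-|y(e)|$ if $y(e)\in U$, and zero otherwise. Let $\Delta(x)$ be the expected drop of one step from $x$.

**Definition 1**
A **plan of scale $\sigma$** designates some edges within $U$ as **heavy** and all other edges as **light**, and gives numbers $h(y)\ge1$, such that for all $x,y\in U$

$$\sum_{\text{light }e:\,x\to y}p(e)\le\frac{h(y)\,\Delta(x)}{\sigma}.\tag{1}$$

**Lemma 1**
Given a plan and $0<\gamma\le1$, we can compute estimates that, with probability at least $1-\delta$, are $\gamma$-close to $A(x)$ for all $x\in U$. Apart from one query for each heavy edge, the number of queries is

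$$O\Big(\gamma^{-2}\,(1+\ell/\sigma)\,\log(2|U|/\delta)\sum_{y\in U}h(y)\Big).$$

**Proof**
Query the heavy edges and put $m=64C\gamma^{-2}(1+2\ell/\sigma)$. We construct estimates $X(x)$ in order of increasing size, starting from $X(\bot)=1$. With sums over the edges leaving $x$, define

$$Y(x)=\sum_{\text{heavy}}a(e)Y(y(e))+\sum_{\text{light}}a(e)X(y(e)),$$

$$S(x)=\sum_{\text{heavy}}a(e)S(y(e))+\sum_{\text{light}}b(e)X(y(e)).$$

The value $S(x)$ requires no further queries. When expanded, it has one term for each path from $x$ consisting of heavy edges followed by one light edge. Draw $\lceil mh(x)\rceil$ such paths independently, in proportion to their terms, and query the last edge of each. Let $X(x)$ be $S(x)$ times the average of $a(e)/b(e)$ over these last edges.

Given the earlier draws, $\xi_x=X(x)-Y(x)$ has mean zero. The ratios lie in $[1,C]$ and $S(x)\le Y(x)$, so its conditional variance is at most $CY(x)^2/(mh(x))$.

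Let $G(u,x)$ be the total weight of paths from $u$ to $x$ whose last edge is light, with $G(u,u)=1$. Subtracting the recursion for $A$ from that for $Y$ gives

$$X(u)-A(u)=\sum_xG(u,x)\,\xi_x.$$

For $x\ne u$, the number $g(x)=G(u,x)A(x)/A(u)$ is the probability that the walk from $u$ enters $x$ by a light edge. Put $g(u)=1$. The $\xi_x$ are uncorrelated, and hence

$$\frac{\operatorname{Var}X(u)}{A(u)^2}\le\frac Cm\sum_x\frac{g(x)^2}{h(x)}\cdot\frac{\mathbb E\,Y(x)^2}{A(x)^2}.\tag{2}$$

The same bound without the term $x=u$ holds for $Y(u)$.

To bound the sum, run two independent walks from $u$. Always advance the one at the larger node, breaking ties arbitrarily. Score $1/h(y)$ whenever a walk moves by a light edge onto the node $y\in U$ occupied by the other. If both walks visit $x$, the first to arrive waits there for the second. The expected total score is therefore at least $\sum_{x\ne u}g(x)^2/h(x)$. By Equation (1), the expected score of each move is at most its expected drop divided by $\sigma$. Each walk has total drop at most $\ell$. Thus

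$$\sum_x g(x)^2/h(x)\le1+2\ell/\sigma.$$

Induction on size now gives $\mathbb E\,Y(x)^2\le2A(x)^2$, and the right-hand side of Equation (2) is at most $\gamma^2/32$. By Chebyshev's inequality, $X(u)$ is $\gamma$-close to $A(u)$ with probability at least $7/8$. We return the medians of $O(\log(2|U|/\delta))$ independent runs. ■

### 3.2 Estimation Schedule

Constructing a plan will require rough values of $A$. We cannot take them from the run in progress, because the choice of heavy edges would then depend on the noise $\xi_x$. Algorithm 1 avoids this dependence by recomputing dyadic ranges of sizes, in the manner of Bentley and Saxe (1980).

**Algorithm 1** ESTIMATE$(U)$.

1. If all nodes of $U$ have the same size, make every edge light, set $h\equiv1$, and go to step 5.
2. Halve the range of sizes, giving a lower part $U^-$ and an upper part $U^+$. Call ESTIMATE$(U^-)$.
3. Redirect each edge from $U^+$ into $U^-$ to the sink, multiplying its $a$ and $b$ by the estimate at its old endpoint. Call ESTIMATE$(U^+)$.
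4. Let $\tilde A$ consist of the two tables returned. Construct a plan for the original problem on $U$ from $\tilde A$.
5. Apply Lemma 1 to that problem, with fresh randomness, and return its estimates.

Let $K=\lceil\log_2n\rceil+1$ be the number of strata. We process them from the bottom up, calling the resulting estimates $\hat Z$. Each rule becomes an edge to its tail node in the current stratum, or to the sink if there is none. Its values $a(e)$ and $b(e)$ are $w(e)$ and $q(e)$ multiplied by the estimates $\hat Z$ of the other tail nodes. We either run Algorithm 1 with $\gamma=\ell/(Kn)$, or query all rules of the stratum and solve its path problem exactly.

**Lemma 2**
As long as all applications of Lemma 1 have succeeded, every $\hat Z(v)$ is $(|v|/n)$-close to $Z(v)$. Moreover, at each execution of step 4, $\tilde A$ is 2-close to $A$, and $A$ is 2-close to $Z$.

**Proof**
We show by induction that, in the $k$th stratum, $\hat Z(v)$ is $k|v|/(Kn)$-close to $Z(v)$. Along any path from $v$ to the sink, the tail nodes in lower strata have total size at most $|v|$. Substituting their estimates therefore contributes at most $(k-1)|v|/(Kn)$. The final application of Lemma 1 adds $\gamma\le|v|/(Kn)$.

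Step 3 changes the logarithms of the exact values on $U^+$ by at most $\gamma$, because a path uses at most one redirected edge. Hence $\tilde A$ is $2\gamma$-close to $A$. The recursion has depth at most $K$, and $K\gamma\le1$, which gives the last claim. ■

### 3.3 Choosing a Plan

The next two lemmas construct plans under the conclusions of Lemma 2. The first applies to every forest and base.

**Lemma 3**
For any $s>0$, step 4 can construct a plan of scale $\Omega(s)$ with $h\equiv1$, in which the heavy edges from each $x$ lead into a set of nodes $y$ satisfying $\sum_y(|x|-|y|)\le s$.

**Proof**
For $x,y\in U$, put

$$\tilde p(x,y)=\frac{\tilde A(y)}{\tilde A(x)}\sum_{e:\,x\to y}b(e),\qquad\tilde\Delta(x)=\sum_y\tilde p(x,y)(|x|-|y|).$$

These are within constant factors of the true transition probability and of $\Delta(x)$. Make the edges from $x$ to $y$ heavy when $\tilde p(x,y)>\tilde\Delta(x)/s$. The remaining edges satisfy Equation (1) with $\sigma=\Omega(s)$. Restricting the sum for $\tilde\Delta(x)$ to the heavy targets shows that their drops sum to at most $s$. ■

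With bounded weights we can do better, by using the uncertainty at every cut point of a fragment.

**Lemma 4**
For bounded weights and any $s\ge1$, step 4 can construct a plan of scale $\Omega(s)$ with $\sum_yh(y)=O(|U|)$ and with $O(s^{r/2})$ heavy edges from each node.

**Proof**
For $x,y\in U$ with $y$ a proper prefix or suffix of $x$, call $(x,y)$ a **step** and put

$$R(x,y)=\hat Z(x\setminus y)\,\tilde A(y)/\tilde A(x).$$

The span $x\setminus y$ lies in a lower stratum. All other entries of $R$ are zero.

A rule from $x$ to $y\in U$ determines a sequence of at most $r$ steps: Remove the tail nodes to the left of $y$, and then those to its right, working from the outside in. The intermediate spans lie in $U$, because $U$ contains all spans in a range of sizes. By Lemma 2 and the bounds on the weights, the product of $R$ along the sequence is $\asymp p(e)$. Conversely, every sequence of between 1 and $r$ steps determines a frontier, and hence a rule of comparable probability. Both correspondences are $O(1)$-to-one. In particular, $R$ has row sums $O(1)$.

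Put $\Delta_R(x)=\sum_yR(x,y)(|x|-|y|)$, and call a step heavy if $R(x,y)>\Delta_R(x)/s$. The drops of the heavy steps from $x$ sum to at most $s$, and each value occurs at most twice. There are therefore $O(\sqrt s)$ such steps. Make a rule within $U$ heavy if all its steps are heavy. This gives $O(s^{r/2})$ heavy rules at each node.

Let $R^*=I+R+\dots+R^{r-1}$ and $h(y)=\sum_{y'}R^*(y',y)$. Then $h\ge1$ and $\sum_yh(y)=O(|U|)$. Every light rule within $U$ contains a light step $(x',y')$, so

$$\sum_{\text{light }e:\,x\to y}p(e)\le O(1)\sum_{x',y'}R^*(x,x')\,\frac{\Delta_R(x')}{s}\,R^*(y',y)=O\Big(\frac{h(y)}s\Big)(R^*\Delta_R)(x).$$

The last factor sums, over sequences of at most $r$ steps from $x$, their product times the drop of their last step. That drop is at most the drop of the corresponding rule. Hence $(R^*\Delta_R)(x)=O(\Delta(x))$. ■

### 3.4 From Estimates to Trees

Sampling top–down with the estimates would let errors accumulate over nested spans. We use the backtracking walk of Sinclair and Jerrum (1989) instead. It needs accuracy only for products over disjoint spans, which Lemma 2 provides.

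**Lemma 5**
If every $\hat Z(v)$ is $(|v|/n)$-close to $Z(v)$, we can sample with error $\varepsilon$ using $\tilde O(n^2)$ further queries.

**Proof**
The partial derivations obtained by always expanding the first open node form a tree of depth less than $2n$. For a state $z$ of this tree, let $W(z)$ be the product of the weights of its rules and the estimates at its open nodes. The open nodes have total size at most $n$, so $W(z)$ is 1-close to the total weight of the completions of $z$.

Put $\kappa=1/(32C)$. Move from $z$ to each child $z'$ with probability $\kappa W(z')/W(z)$. Move to the parent with probability $\kappa$, or $\kappa/n$ if $z$ is complete. Otherwise stay. A downward move needs at most one query: Propose it with $Cq(e)$ in place of $w(e)$, and accept with probability $w(e)/(Cq(e))$. The proposals have total probability at most $\kappa C\exp(2)<1/4$.

The chain is lazy and reversible. Its stationary weights are $W(z)$ for incomplete states and $nW(z)$ for complete ones. The subtree below $z$ has stationary weight $O(nW(z))$, and the flow from $z$ to its parent is $\kappa W(z)$. A set that excludes the root is covered by the subtrees of its topmost states. The conductance is therefore $\Omega(1/n)$.

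The spectral gap is at least half the square of the conductance (Sinclair and Jerrum 1989), and the root has stationary probability $\Omega(1/n)$. From the root, the chain thus mixes in $O(n^2\log(n/\varepsilon))$ steps. Complete states have stationary probability $\Omega(1)$, and their conditional distribution is $P$. We make $O(\log(2/\varepsilon))$ runs and return the first final state that is complete. ■

We can now prove the upper bounds on queries.

**Theorem 1**
Fix $C$. We can sample with error $\varepsilon$ using the following numbers of queries.

(a) For bounded weights and fixed $r$, $\tilde O(n^{3-2/(r+2)})$.

(b) For $F^{(r)}$, with any phrase decomposition forest $F$ and an arbitrary base, $\tilde O(n^{7/3})$ if $r=1$, $\tilde O(n^{3-1/r})$ if $r\ge2$ is fixed, and $\tilde O(n^3)$ if $r=\infty$.

**Proof**
There are $O(n)$ applications of Lemma 1, so we take $\delta=\Theta(\varepsilon/n)$. We stop if a failure causes the query budget to be exceeded. By Lemmas 2 and 5, it remains to count the queries used for estimation.

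A stratum has $O(n\ell)$ nodes, each involved in at most $K$ calls. Suppose the plans have scale $\Omega(s)$ and at most $H$ heavy edges per node. Then Algorithm 1 costs

$$\tilde O\big(n\ell\,[H+(n/\ell)^2(1+\ell/s)]\big)\le\tilde O\big(n^2H+n^3/\ell+n^3/s\big).\tag{3}$$

A node of size $t$ has at most $t$ hyperedges. Growing a fragment one hyperedge at a time shows that, for fixed $r$, a node of the stratum has $O(\ell^r)$ rules. When $\ell\le n^{2/(r+2)}$ we query them all, at cost $O(n^{3-2/(r+2)})$. For larger $\ell$, the term $n^3/\ell$ obeys the same bound.

For (a), use Lemma 4 with $s=n^{2/(r+2)}$.

For (b), use Lemma 3. When $r=1$, each drop occurs at most twice at a node, so $H=O(\sqrt s)$. Take $s=n^{2/3}$.

When $r\ge2$, fix $x$ and $y$ with $|x|-|y|=t$. Each hyperedge on the way from $x$ down to $y$ must keep $y$ within one tail node. It has at most $t$ choices, and the last has only one. Each remaining hyperedge is attached to frontier nodes of total size at most $t$. There are thus $O(t^{r-1})$ rules from $x$ to $y$, and $H=O(s^{r-1})$. Take $s=n^{1/r}$, and note that $2/(r+2)\ge1/r$.

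When $r=\infty$, apply Algorithm 1 in every stratum with $s=1/2$, so that $H=0$. ■

The method also applies when the alignment is unknown. For a binary inversion transduction grammar with one nonterminal, let the size of a pair of spans be its total number of words. A stratum has $O(n^2\ell^2)$ nodes, and each node has $O(t)$ targets of drop $t$, with $O(1)$ rules for each. Lemma 3 gives $H=O(s^{2/3})$. With weights again known up to a constant factor, taking $s=n^{3/5}$ gives $\tilde O(n^{22/5})$ queries among the $\Theta(n^6)$ rules.

## 4. Lower Bounds

### 4.1 Hiding a Row

We hide a slight increase in weight in one of many parts of the forest. A sampler must find that part, because the increase compounds along a derivation.

Fix reference weights $\bar w$ with total $\bar Z$, and $M$ disjoint sets of **marked** rules, called **rows**. Under the distribution $\mathcal D_0$, each marked weight is multiplied by an independent factor $W_e$, equal to $1/2$ or $3/2$ with equal probability. Under $\mathcal D_y$, the probability of $3/2$ in row $y$ is instead $1/2+\eta$, where $\eta\le1/4$. The factors in that row have mean $1+\eta$.

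The following lemma uses the information argument familiar from bandit problems (Auer et al. 2002). Asymptotic statements in this section are uniform over rows.

**Lemma 6**
Suppose every derivation meets $o(M)$ rows, and $Z\ge n\bar Z$ with probability $1-o(1)$ under each $\mathcal D_y$. Then a sampler with error at most $1/2$ on all these weightings makes $\Omega(M/\eta^2)$ queries in the worst case.

**Proof**
Under $\mathcal D_y$, the derivations that avoid row $y$ have expected total weight at most $\bar Z$. By Markov's inequality and the hypothesis, the output meets row $y$ with probability at least $1/2-o(1)$. Under $\mathcal D_0$, this probability is $o(1)$ on average over $y$.

Let $Q$ bound the number of queries, and let $Q_y$ be the expected number made in row $y$ under $\mathcal D_0$. By the chain rule, the relative entropy of the transcript under $\mathcal D_0$ with respect to that under $\mathcal D_y$ is at most $4\eta^2Q_y$. Pinsker's and Jensen's inequalities give

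$$\tfrac12-o(1)\le\frac1M\sum_y\sqrt{2\eta^2Q_y}\le\sqrt{2\eta^2Q/M}.\qquad■$$

### 4.2 Arbitrary Bases

**Theorem 2**
Let $C\ge3$. For each fixed $r\ge2$, there are bases on $B_n^{(r)}$ for which sampling with error $1/2$ requires $\Omega(n^{3-1/r}/\log^3n)$ queries. For $r=\infty$, the bound is $\Omega(n^3/\log^3n)$.

**Proof**
Put $d=\lceil n^{1/r}\log n\rceil$, or $d=\lceil2\log_2n\rceil$ if $r=\infty$. Let $N=\lfloor n/3\rfloor$ and $L=\lfloor N/d\rfloor$. Rows are indexed by pairs $(i,j)$ with $1\le i\le d$ and $2N<j<n$, so $M\asymp dn$. The nodes of row $(i,j)$ are $v_t=[i+td,j]$ for $0\le t\le L$.

We keep only the following rules, with $\bar w=1$ and $q=1/2$:

- At the root, for each row, one rule with tail $[0,i],[i,j],[j,n]$.
- At $v_t$ with $t<L$, all rules whose last tail node is $v_{t+1}$. These are marked.
- At every other span of two or more words, the split after its first word.

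Each derivation meets exactly one row. The number $b$ of marked rules at a node is the same throughout, and $\bar Z=Mb^L$. We have $b\ge\binom{d-1}{r-1}$, or $b\ge2^{d-1}$ if $r=\infty$. In both cases $L/b\to0$.

Take $\eta=4\ln n/L$. The weight of the favored row is $b^L$ times a product of $L$ independent averages of $b$ factors. This product has mean $(1+\eta)^L\ge n^3$ for large $n$, and relative variance at most $(1+1/b)^L-1=o(1)$. Since $M=o(n^2)$, Lemma 6 applies and gives $\Omega(n^3/(d\log^2n))$. ■

### 4.3 Bounded Weights

With bounded weights no rule can be deleted. We instead prescribe inside weights that steer the derivation, and show that bounded rule weights realize them.

**Theorem 3**
For every fixed $r\ge1$ there is a constant $C_r$ such that sampling from $B_n^{(r)}$ with weights in $[1,C_r]$ and error $1/2$ requires $\Omega(n^{3-2/(r+2)}/\log^5n)$ queries.

**Proof**
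Put $N=\lfloor(n-1)/2\rfloor$, $d=\lceil N^{1/(r+2)}\log N\rceil$, and $B=\lceil2\log_2N\rceil$. For $t\ge1$ define

$$f(t)=t^{-3}+d^2(d+t)^{-3},\qquad g(t)=2^{-t}t^{-3}.$$

The function $f$ is decreasing, has sum at most 2, and satisfies $f(\lceil t/2\rceil)\le8f(t)$. Hence its convolution over the positive integers satisfies $f*f\le32f$. The same argument for $t^{-3}$ gives $g*g\le32g$. We also have $\sum_t tf(t)=O(d)$ and $f(t)\le2d^2/t^3$, and $f(t)\asymp1/d$ for $d\le t<2d$.

*Reference weights.* Call word $N+1$ the middle word. Write $(x,y)$ for the span containing it together with $x$ words on its left and $y$ on its right. Give a span of length $t$ the value $\Phi=f(t)$ if it lies to the left of the middle word, and $\Phi=g(t)$ if it lies to the right. For the other spans put

$$\Phi(x,y)=\begin{cases}2^{-(y\bmod B)}+f(x+1)&x<N,\\(y+1)^2&x=N.\end{cases}$$

We claim that every span of two or more words satisfies

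$$\sum_{i<k<j}\Phi[i,k]\,\Phi[k,j]\asymp\Phi[i,j].\tag{4}$$

Away from the middle word, the convolution bounds give the upper bound, and $k=i+1$ gives the lower bound. At $(x,y)$ the sum is

$$\sum_{t=1}^xf(t)\Phi(x-t,y)+\sum_{t=1}^yg(t)\Phi(x,y-t).$$

For $x<N$, the upper bound follows from $f*f\le32f$ and $t+((y-t)\bmod B)\ge y\bmod B$. For $x=N$, the two sums are at most $6$ and $(y+1)^2$. For the lower bound, use the first term of the first sum if $0<x<N$ or $(x,y)=(N,0)$. Otherwise use the first term of the second sum. This proves the claim.

Let $S(v)=\sum_{e\in E(v)}\prod_{t\in T(e)}\Phi(t)$. Iterating Equation (4) gives $S(v)\asymp\Phi(v)$. We give every rule at such a span $v$ the weight $\bar w=\Phi(v)/S(v)\asymp1$. By telescoping, the reference distribution is generated top–down, choosing $e$ at $v$ with probability $\prod_{t\in T(e)}\Phi(t)/S(v)$.

Multiplying each rule with $k$ splits by $\lambda^k$ changes no distribution, because every derivation has $n-1$ splits. A suitable constant $\lambda$ puts all the perturbed weights in an interval $[1,C_r]$.

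*Rows.* Under the reference distribution, the spans containing the middle word form a Markov chain. With the convention $f(0)=g(0)=1$, the convolution bounds give

$$\Pr[(x,y)\to(x-t,y-t')]=O\Big(f(t)g(t')\frac{\Phi(x-t,y-t')}{\Phi(x,y)}\Big).\tag{5}$$

The bound is attained up to a constant when exactly one of $t,t'$ is zero.

There is one row for each multiple $y$ of $B$ in $[N/2,N)$, so $M\asymp N/\log N$. Its **track** consists of the nodes $(x,y)$ with $N/2\le x<N$. A rule at a track node is marked if it removes exactly $r$ pieces on the left, all with lengths in $[d,2d)$, and none on the right. There are $\Theta(d^r)$ marked rules at the node, each with probability $\Theta(d^{-r})$. A derivation contains at most $N/d=o(M)$ marked rules. We fix a row $y$ and establish three facts about the reference chain.

*The chain reaches $(N-1,y)$ with probability at least $N^{-5}$.* At $(N,y')$ with $y'\ge N/2$, Equation (5) shows that a move with $t>0$ or $t'>B$ has probability $O(N^{-2})$. With probability $1-o(1)$, the chain therefore visits some $(N,y')$ with $y<y'\le y+B$. It moves from there to $(N,y)$ with probability $\Omega(N^{-2}B^{-3})$, and then to $(N-1,y)$ with probability $\Omega(N^{-2})$.

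*It then uses many marked rules.* For $t'\ge1$ we have $t'+((y-t')\bmod B)\ge B$. A move from the track with $t'>0$ thus has probability

$$O(2^{-B}+f(x+1))=o(1/N).$$

Each move from the track has expected $t=O(d)$ and is marked with probability $\Omega(1)$. Let $\mathcal G$ be the event that the chain from $(N-1,y)$ keeps its second coordinate until $x<N/2$, and uses at least $L=\lfloor cN/d\rfloor$ marked rules. For a small constant $c'$, Markov's inequality shows that, with probability at least $3/4$, the first $c'N/d$ moves remain on the track. A Chernoff bound on the number of marked moves then gives $\Pr[\mathcal G]\ge1/2$ for a small constant $c>0$.

*Two chains rarely share a marked rule.* Let $\psi=\sum_{k=1}^r\mathrm{Cat}_k\,f^{*k}$, where $\mathrm{Cat}_k$ counts the binary trees with $k$ splits. Then $\psi\asymp f$. On the track, $\Phi=1+o(1)$ and

$$S(x,y)=\sum_{t=1}^x\psi(t)\big(1+f(x-t+1)\big)+o(1)=\|\psi\|_1+o(1).$$

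A move of length $t$ within the track therefore has probability $(1+o(1))\psi(t)/\|\psi\|_1$. Lengths less than $d$ carry a fraction $1-\Omega(1)$ of $\|\psi\|_1$.

Start the chain at any track node, and let $u(x)$ be the probability of visiting the track node $(x,y)$. Any window of $d$ consecutive track nodes receives $O(1)$ expected visits, since a marked move leaves it. Moves of length at least $d$ thus contribute at most $\sum_{k\ge1}O(d^2/(kd)^3)=O(1/d)$ to each $u(x)$. Shorter moves contribute at most a combination of translates of $u$ with total coefficient $1-\Omega(1)$. Hence

$$\|u\|_2\le1+O(\sqrt N/d)+(1-\Omega(1))\|u\|_2.$$

Let $J$ be the number of marked rules of row $y$ shared by two independent chains from the same track node. Whatever that node is,

$$\mathbb EJ\le\beta,\qquad\beta=O\big(d^{-r}(1+N/d^2)\big)=o(1).$$

After a shared rule, the chains are again at a common node. The Markov property gives $\mathbb E\binom Jk\le\beta^k$, and so $\mathbb E\,2^J\le1/(1-\beta)$.

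*The favored row dominates.* Draw the factors from $\mathcal D_y$ with $\eta=8\ln N/L$. Averaging only over the chain from $(N-1,y)$, put

$$V=\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{\text{marked }e\text{ used}}\frac{W_e}{1+\eta}\Big].$$

On $\mathcal G$, all these rules belong to row $y$. The normalized factors are independent, with mean 1 and second moment at most 2. Thus $V$ has mean at least $1/2$ and variance at most $\mathbb E\,2^J-1=o(1)$. No marked rule can precede a visit to $(N-1,y)$. With probability $1-o(1)$, therefore,

$$Z/\bar Z\ge N^{-5}(1+\eta)^LV\ge N^2/4\ge n.$$

Lemma 6 gives $\Omega(N^3/(d^2\log^3N))$ queries, as claimed. ■

## 5. Sampling in Subcubic Time

The algorithm of Section 3 saves queries, but it still computes with the base weight of every rule. We now give a sampler for bounded weights whose entire computation is subcubic. Queries, arithmetic operations, and elementary random draws have unit cost. We may assume $\varepsilon\ge n^{-r/2}$, since otherwise the inside algorithm meets the time bound in Theorem 4.

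### 5.1 A Sparse Forest

We merge rules with the same head and tail, choosing among them at the end. A rule is then a set of at most $r$ cut points in a span, and its weight lies between 1 and a constant.

Divide the positions into blocks of $s$ consecutive positions, and let $D$ be a multiple of $s$. A cut $k$ of $[i,j]$ is **far** if at least $D/s$ whole blocks separate its block from the block of $i$, and likewise from the block of $j$. A rule is far if it contains a far cut, and **near** otherwise. Each span has $O(D^r)$ near rules.

A derivation has at most $n/D$ far rules. To see this, bracket each far rule with a far cut at its top. In the resulting binary tree, at most $n/D$ nodes have two children longer than $D$.

We process spans bottom–up. Each far rule receives a random multiplier $\lambda(e)\ge0$ with conditional mean 1, and each near rule receives the multiplier 1. Let $X$ denote inside weights under $\lambda w$, and put

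$$Y(v)=\sum_{\text{far }e\in E(v)}w(e)\prod_{t\in T(e)}X(t).$$

Let $\hat Y(v)$ be the same sum with the multipliers included. The next lemma is analogous to Theorems 3.1 and 3.10 of Vatsa and Eiers (2026).

**Lemma 7**
Suppose that $\mathbb E[\hat Y(v)^2\mid\text{earlier draws}]\le(1+\theta)Y(v)^2$ at every span. Then a derivation drawn in proportion to its weight under $\lambda w$ has error at most $\big((1+\theta)^{n/D}-1\big)^{1/2}$.

**Proof**
At any stage, let $M$ be the total weight of all derivations, using $\lambda w$ at processed spans and $w$ elsewhere. Define $M^+$ in the same way, with an additional factor $1+\theta$ on far rules at unprocessed spans.

A derivation uses each span at most once. Just before $v$ is processed, we can therefore write

$$M=\alpha+\beta Y(v),\qquad M^+=\alpha^++\beta^+(1+\theta)Y(v),$$

with non-negative coefficients. Afterwards the values are $\alpha+\beta\hat Y(v)$ and $\alpha^++\beta^+\hat Y(v)$. Expanding the product shows that $MM^+$ is a supermartingale. The final root value $X$ consequently satisfies $\mathbb EX^2\le(1+\theta)^{n/D}Z^2$.

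The new weight $w'(\tau)$ of each derivation has mean $w(\tau)$, so $\mathbb EX=Z$. Moreover,

$$\sum_\tau\Big|\mathbb E\frac{w'(\tau)}X-\frac{w(\tau)}Z\Big|\le\mathbb E\sum_\tau w'(\tau)\Big|\frac1X-\frac1Z\Big|=\mathbb E\Big|1-\frac XZ\Big|.$$

The Cauchy–Schwarz inequality completes the proof. ■

### 5.2 Drawing Far Rules

We use a theorem of Dürr (2022, Theorem 1), which extends that of Chi et al. (2022). Consider two $s\times s$ integer matrices, the second with non-decreasing rows and entries in $[0,O(s^\mu)]$. Their min-plus product can be computed in expected time $\tilde O(s^{(2+\mu+\omega)/2})$, where $\omega$ is the exponent of matrix multiplication.

We have $\omega<2.373<19/8$ (Le Gall 2014), and this slack lets us round $\mu$ up to one of finitely many values. If the entries of the second matrix vary over a range of length $R\le s^{O(1)}$, the time is thus

$$O\big(s^{35/16}(R+s)^{1/2}\big).\tag{6}$$

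Negating, shifting, and reversing the order of columns gives the same bound for max-plus products.

**Theorem 4**
For fixed $r$ and $C$, we can sample from $B_n^{(r)}$ with weights in $[1,C]$, with error $\varepsilon$, in expected time $\tilde O(\varepsilon^{-2}n^{3-5/(21r+5)})$.

**Proof**
Take $s=\lceil n^{16/(21r+5)}\rceil$ and $D=s\lceil n^{5/(21r+5)}\rceil$. Let $m$ be a sufficiently large constant times $\varepsilon^{-2}n/D$, rounded up. We process pairs of endpoint blocks in order of increasing distance, and the spans within each pair in order of increasing length.

*Block sums.* Before processing a pair of blocks $(I,J)$, we estimate

$$T_K(i,j)=\sum_{k\in K}X[i,k]X[k,j]$$

within a constant factor, for all $i\in I$, $j\in J$, and blocks $K$ of far cuts. The required values of $X$ are already available. Following Cohen (1997), draw independent standard exponential variables $E_k$. Then $\max_kX[i,k]X[k,j]/E_k$ is distributed as $T_K(i,j)$ divided by a standard exponential variable. One max-plus product of the matrices

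$$\lfloor\log_2(X[i,k]/E_k)\rfloor\qquad\text{and}\qquad\lfloor\log_2X[k,j]\rfloor$$

finds all these maxima within a factor of 4. Medians of $O(\log n)$ repetitions make all block estimates correct, except with probability $\varepsilon/4$.

*Multipliers.* For $v=[i,j]$, let $N(v)=\sum_kX[i,k]X[k,j]$, and let $N_{\rm far}(v)$ be the part due to far cuts. For each span we store its $O(D)$ remaining terms and its $O(n/s)$ block estimates. Choosing a table entry, and scanning the block if necessary, draws each cut $k$ with probability $\Omega(X[i,k]X[k,j]/N(v))$. This takes time $\tilde O(s)$, as does computing the probability of a given cut. The same holds for far cuts alone, with $N_{\rm far}$ in place of $N$.

Assume inductively that $N(t)\le2X(t)$ at all processed spans. To propose a far rule at $v$, first draw a far cut. Then choose a number uniformly from $\{0,\dots,r-1\}$. That many times, pick a current piece uniformly and, unless it is a single word, draw a cut in it. The factors for intermediate pieces cancel up to constants. Every far rule therefore has proposal probability

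$$\pi(e)=\Omega\Big(\frac{\prod_{t\in T(e)}X(t)}{N_{\rm far}(v)}\Big)=\Omega\Big(\frac{w(e)\prod_{t\in T(e)}X(t)}{Y(v)}\Big),\tag{7}$$

where we used $N_{\rm far}(v)\le Y(v)$. A rule can be proposed in only $O(1)$ ways, so $\pi(e)$ can be computed in time $\tilde O(s)$.

Draw $m$ proposals, and let $\lambda(e)$ be the number equal to $e$ divided by $m\pi(e)$. By Equation (7), $\hat Y(v)$ is an average of $m$ independent variables in $[0,O(Y(v))]$ with mean $Y(v)$. The hypothesis of Lemma 7 holds with $\theta=O(1/m)$. Hoeffding's inequality also gives $\hat Y(v)\ge Y(v)/2$, except with probability $\exp(-\Omega(m))$. This maintains $N(v)\le2X(v)$.

*Error.* Since $m\ge\varepsilon^{-2}n^{\Omega(1)}$, the probability that any block estimate or Hoeffding bound fails is at most $\varepsilon/2$. Compare the algorithm with an ideal process that sets all subsequent multipliers to 1 after the first failure. Lemma 7 applies to the ideal process and gives error at most $\varepsilon/2$. The two agree unless a failure occurs. Sampling top–down from the sparse forest therefore has error at most $\varepsilon$.

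*Time.* The splits that remove an end word are near and have weight at least 1. Hence $X\ge1$, and $X$ is non-decreasing under inclusion of spans. In the absence of failures, $\hat Y=O(Y)$, so $X\le2^{O(n)}$. We stop if this bound is exceeded.

The second matrix in each product thus has non-decreasing rows. Let $R(K,J)$ be the range of its entries. Every span of the block pair $(K-1,J+1)$ contains every span of $(K,J)$. The ranges therefore sum to $O(n)$ along each of the $O(n/s)$ antidiagonals, and $\sum_{K,J}R(K,J)=O(n^2/s)$. By Equation (6) and Cauchy–Schwarz, all the products together take expected time

$$\tilde O\big((n/s)^3s^{35/16}s^{1/2}\big)=\tilde O(n^3s^{-5/16}).$$

The remaining work is $\tilde O(n^2(D^r+n/s+ms))$. Substituting $s$, $D$, and $m$ gives the theorem. ■

## 6. Conclusion

When rule weights are known up to a constant factor and fragments have bounded size, a sampler can leave almost all rules of the bracketing forest unevaluated. We determined the worst-case number of evaluations up to logarithmic factors, both for bounded weights and for arbitrary known bases, provided that the constant factor is sufficiently large. The upper and lower bounds depend on the same quantity: how often two independent derivations meet at a place whose weight is uncertain. For bounded weights and fixed fragment size, the whole computation can also be made subcubic.

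Our time bound uses fast matrix multiplication and does not match the query bound. Closing that gap remains open. Our results also concern a single draw with the weights held fixed, and do not bound the number of such draws needed by a Bayesian learner that updates its grammar over a corpus.
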